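# Learning One Linear Attention Head in Polynomial Time Takes Nearly $d^2$ Heads and $d^3$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Yau et al. showed that multi-head linear attention in dimension $d$ is learnable in polynomial time, by a regression that returns up to $d^2$ heads however few the target has. We show that this blow-up is essentially optimal. Unless $k$-Clique has a randomized fixed-parameter algorithm, no polynomial-time learner reaches loss $d^{-17}$ with $d^{2-\gamma}$ heads, for any $\gamma>0$. This holds even when the data are labeled exactly by **one** head and all weights, tokens and labels have entries in $\{-1,0,1\}$. More generally, any efficient low-degree parametrization of the layer needs nearly $d^4$ parameters. We also prove a tight computational–statistical gap. Order $d^2$ samples suffice to learn such a head, but an efficient learner that outputs a linear attention layer of any size needs nearly $d^3$. Both results follow from a hardness theorem for the total rank of matrix-valued solutions of linear systems.

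## 1 Introduction

Linear attention is one of the few Transformer components with a distribution-free learning algorithm. Yau et al. (2024) observed that an $H$-head layer is a linear predictor on cubic features, with a $d^2\times d^2$ coefficient matrix of rank at most $H$. They drop the rank constraint, solve a regression, and factor the answer into at most $d^2$ heads.

The relaxation costs the most when the target is simplest. One head has $2d^2$ parameters, while the learned model has order $d^4$.

*If one head explains the data perfectly, can an efficient learner find a model with substantially fewer than $d^2$ heads?*

We show that it cannot, under a standard worst-case assumption. The lower bound allows the learner arbitrary weights and any polynomial number of samples.

The relaxation also needs more data. On noiseless examples, regression needs about $d^3$ samples, one per cubic feature. Exhaustive search over a single ternary head needs about $d^2$.

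*If the learner may use as many heads as it likes, can it avoid the extra samples?*

Again it cannot. In summary:

- Efficiently learning one head requires nearly $d^2$ heads, and nearly $d^4$ parameters under any efficient low-degree reparametrization (Section 2.1).
- Efficiently learning one head by linear attention requires nearly $d^3$ samples (Section 2.2).
- We construct linear systems for which it is hard to distinguish a very sparse scalar solution from the absence of any matrix solution of substantially less than full total rank (Section 2.3).

## 2 Technical Overview

**Definition 2.1 (Multi-head linear attention).** Let $Z$ have $d$ rows and last column $z$. For $\Theta=\{(V_h,Q_h)\}_{h\in[H]}$ with $V_h,Q_h\in\mathbb R^{d\times d}$, let
$$\mathrm{MHLA}_\Theta(Z)=\sum_h V_hZZ^\top Q_hz .$$
For $W\in\mathbb R^{d^2\times d^2}$, let
$$F_W(G,z)_a=\sum_{i,j,l}W_{(a,i),(j,l)}G_{ij}z_l,\qquad f_W(Z)=F_W(ZZ^\top,z).$$

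Thus $\mathrm{MHLA}_\Theta=f_W$ for $W=\sum_h\mathrm{vec}(V_h)\mathrm{vec}(Q_h)^\top$. Conversely, every $f_W$ is an MHLA with at most $d^2$ heads.

**Definition 2.2 (One-head distribution).** A distribution on pairs $(Z,y)$ is *one-head* if $y=VZZ^\top Qz$ for fixed $V,Q$, the input $Z$ has at most $d$ columns, and all entries of $V,Q,Z,y$ lie in $\{-1,0,1\}$.

A learner is a randomized algorithm that receives $d$, an accuracy $\epsilon$ and independent examples, and outputs rational parameters. It is *efficient* if it runs in time $\mathrm{poly}(d,1/\epsilon)$. It must succeed with probability at least $2/3$ on every one-head distribution.

**Assumption 2.3.** No bounded-error randomized algorithm decides $k$-Clique on $n$-vertex graphs in time $f(k)n^{O(1)}$ with $f$ computable.

This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized Exponential Time Hypothesis (Chen et al., 2006).

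### 2.1 The number of heads

A *polynomial parametrization* gives, for each $d$, a map $\theta\in\mathbb R^{p}\mapsto W(\theta)$. Its entries must be polynomials of degree at most $d$, computable on rational inputs in polynomial time. The $H$-head layer is an example, with degree $2$ and $p=2Hd^2$. Low-rank and weight-shared heads are others.

**Theorem 2.4 (Nearly $d^2$ heads are necessary).** *Under Assumption 2.3, for every $\gamma>0$, no efficient learner outputs $\Theta$ with at most $d^{2-\gamma}$ heads and*
$$\mathbb E\,\|\mathrm{MHLA}_\Theta(Z)-y\|^2\le d^{-17}.$$
*The same holds for learners that output $\theta$ in any fixed polynomial parametrization with $p=O(d^{4-\gamma})$.*

**Proof Idea:** We encode a graph as a linear system with nearly $d^2$ variables $u_t$, and give each variable a random $r\times r$ sign matrix $R_t$, where $r$ is nearly $d$. The examples force any accurate model to contain matrices $U_t$ that solve the system, together with the products $R_tU_t$.

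A clique gives a solution with very few nonzero variables, and one head can store their tags $R_t$. Without a clique, the ranks of the $U_t$ sum to nearly $d^3$. Each unit of rank makes the model store $r$ random bits, which requires nearly $d^4$ parameters. The proof is in Appendix B.

### 2.2 The number of samples

Let $\mathrm{err}(f)=\Pr[\|f(Z)-y\|>d^{-7}]$.

**Theorem 2.5 (A tight computational–statistical gap).** *Consider learners that output an MHLA, with any number of heads, satisfying $\mathrm{err}\le\epsilon$.*

1. *An inefficient learner succeeds with $O(d^2/\epsilon)$ samples.*
2. *An efficient learner succeeds with $O(d^3/\epsilon)$ samples.*
3. *Under Assumption 2.3, for all $\gamma,c>0$, no efficient learner succeeds with $O(d^{3-\gamma}\epsilon^{-c})$ samples.*

Parts 1 and 2 are standard. For part 3, each example reveals at most one row of one tag, and without a clique an accurate model depends on nearly $d^3$ rows. The proof is in Appendix C.

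### 2.3 A rank gap for linear systems

Fix an integer $A\ge4$ and $k\ge2$. Let $\Gamma$ be a graph, padded with isolated vertices so that its vertex set is $\mathbb F_2^\ell$. Set
$$n=2^\ell,\qquad r=n^A,\qquad d=n^3r,\qquad \mathbb G=\mathbb F_2^{A\ell}\times\mathbb F_2^{A\ell}.$$
Throughout, $n$ exceeds a computable function of $k$ and the fixed constants. Smaller instances are solved by brute force.

Appendix A.1 constructs linear maps $L_s:\mathbb F_2^\ell\to\mathbb G$, indexed by a set $\mathcal S$ of $2^{O(\log^2(A\ell))}$ seeds.

For $T\subseteq[k]$ with $|T|\le2$, let $\Sigma_T$ be the set of assignments of vertices to $T$, where the two vertices must be adjacent if $|T|=2$. A *block* is a triple $\omega=(T,\beta,x)$ with $\beta\in\mathcal S^{[k]\setminus T}$ and $x\in\Sigma_T$. The number of blocks is
$$C\le k^2|\mathcal S|^kn^2\le n^3/3.$$

There is one variable $u_t=u(\omega;g)$ for each $t=(\omega,g)$ with $g\in\mathbb G$. For every block with $|T|\le1$, every $j\notin T$ and every $g$, impose
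$$u(T,\beta,x;\,g)=\sum_{x':\,xx'\in\Sigma_{T+j}}u\big(T+j,\ \beta_{-j},\ xx';\ g+L_{\beta_j}x'\big).\tag{1}$$
Here $T+j=T\cup\{j\}$, the tuple $\beta_{-j}$ omits $\beta_j$, and $xx'$ extends $x$ by assigning $x'$ to $j$. For every block $\omega$ with $T=\emptyset$, impose
$$\sum_g u(\omega;g)=1.\tag{2}$$
When the variables are matrices, the right side of (2) is $I$.

**Theorem 2.6 (Rank gap).**

1. *If $\Gamma$ has a $k$-clique, then (1)–(2) have a $0/1$ solution with at most one nonzero variable in each block.*
2. *Otherwise, any matrices $U_t\in\mathbb R^{r\times r}$ that satisfy each equation to within $d^{-3}$ in operator norm have*
$$\sum_t\operatorname{rank}U_t\ \ge\ \frac{r^3}{4n^7}.$$

The total rank is always at most $n^3r^3$, so the bound is nearly maximal for large $A$.

**Proof Idea:** For part 1, take a clique $x^*$. Set $u(T,\beta,x;g)=1$ exactly when $x=x^*|_T$ and $g=\sum_{j\notin T}L_{\beta_j}x_j^*$. Substitution verifies the equations.

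For part 2, first consider a sparse scalar solution. The table of values $u(T,\beta,\cdot\,;\cdot)$ does not depend on the seeds indexed by $T$, so random choices of those seeds hash its support almost injectively. A typical hash value then has a unique preimage in every table. By (1) these preimages agree, and so they form a clique. For matrices, we replace injectivity by near-orthogonality of ranges and read off the clique by successive projections. The proof is in Appendix A.

## 3 Application to Pruning Heads

One might train with $d^2$ heads and compress afterwards. Our reduction shows that it is hard even to estimate how far a model can be compressed on its training set.

**Corollary 3.1.** *Under Assumption 2.3, for every $\gamma>0$, no randomized polynomial-time algorithm distinguishes datasets that one head fits exactly from datasets on which every MHLA with at most $d^{2-\gamma}$ heads has mean squared error above $d^{-17}$.*

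## 4 Related Work

### 4.1 Learning attention

The closest work is Yau et al. (2024), whose Theorem 2.1 gives the $d^2$-head upper bound. Chen and Li (2024) prove cryptographic and statistical-query lower bounds for softmax attention as the number of target heads grows. Rajaraman et al. (2026) study functions whose representation requires many heads. Our targets have one head, so the extra heads are purely a cost of computation. We know of no earlier published lower bound of this kind for linear attention.

Hardness caused by the output representation goes back to Pitt and Valiant (1988). Daniely et al. (2013) obtain a trade-off between samples and time for halfspaces from an average-case assumption.

### 4.2 Sparse and low-rank solutions

Foster et al. (2015) prove almost-polynomial hardness for sparse regression. Guruswami et al. (2026) prove a subpolynomial gap for matrix spaces in characteristic two that contain a rank-one matrix. Song proves $N^{1-\gamma}$ NP-hardness for the nearest codeword problem in binary codes of length $N$; see the exposition and extension by Gao (2026).

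We need a statement over the reals that tolerates error. We also need to bound total rank, since counting nonzero variables loses a factor of nearly $d$.

Hardness of matrix rank would not directly suffice either. The function $f_W$ sees only the part of $W$ that is symmetric in $i,j$, so it mixes two flattenings of a tensor. Explicit lower bounds for a closely related mixed rank would imply exponential noncommutative circuit lower bounds (Hrubeš et al., 2011). This is why we use random tags and counting.

### 4.3 Sources of the techniques

Attaching random data to variables, so that a small hypothesis can use only a few of them, follows Hirahara (2022). Encoding a clique by linear combinations of its symbols appears in Lin (2021).

Our hash follows Trevisan's (2001) extractor, with the designs of Hartman and Raz (2003). Lemma A.1 is a direct version of what is suggested by the quantum security of that extractor (De et al., 2012) and the duality between extraction and compression (Renes, 2010).

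Lemma A.2 is a scaling argument in the style of Forster (2002). Lemma A.3 uses gentle measurement (Winter, 1999) and sequential rounding as in entangled games (Kempe et al., 2011).

## 5 Conclusion and Limitations

The regression of Yau et al. is optimal in the exponent of $d$ for heads, parameters and realizable sample size, already for a one-head target.

Our assumption is stronger than $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The hard distributions are adversarial, the accuracy is inverse-polynomial, and the exponents $7$ and $17$ are not optimized. The bounds concern learners whose output is a linear attention function. Whether other predictors can avoid the sample gap remains open.

## A Proof of the Rank Gap

Set $\eta=\ell^{-12}$ and $\kappa=r^2/n^7$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For symmetric $X$, let $|X|=(X^2)^{1/2}$. A *measurement* is a pair of orthogonal projectors with $\Pi^0+\Pi^1=I$.

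### A.1 The hash

For all $m,b$, Alon et al. (1992) give an efficiently computable map $v:\{0,1\}^{2b}\to\mathbb F_2^m$ with $|\mathbb E\,\chi(v)|\le m/2^b$ for every nontrivial character $\chi$. Hence, for a power of two $q=O(\log(A\ell))$, there is a map $v:\{0,1\}^q\to\mathbb G$ with all these biases at most $\eta$.

Choose an $\mathbb F_2$-subspace $\mathcal F\subset\mathbb F_q[X]$ with $\ell\le|\mathcal F|<2\ell$. Choose it so that, for $e=\lfloor\log_q|\mathcal F|\rfloor$, it contains all polynomials of degree less than $e$ and none of degree greater than $e$. Let $D_1,\dots,D_\ell\subset\mathbb F_q^2$ be the graphs of $\ell$ distinct members.

A nonzero member has at most $e$ roots, and exactly $|\mathcal F|q^{-a}$ members vanish on a given set of size $a\le e$. Counting subsets of root sets gives, for each $i$,
$$\sum_{i'\ne i}2^{|D_i\cap D_{i'}|}\le\sum_{f\in\mathcal F\setminus0}2^{\#\mathrm{roots}(f)}\le|\mathcal F|\sum_{a\le e}\binom qa q^{-a}\le6\ell.\tag{3}$$

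Define $\mathcal S=\{0,1\}^{\mathbb F_q^2}$ and
$$L_sx=\sum_{i=1}^\ell x_i\,v(s|_{D_i}).$$

**Lemma A.1 (Reading a bit from the hash).** *Let $(\sigma_t)$ be a finite family of positive semidefinite matrices whose range projectors satisfy $\sum_tP_t\preceq\kappa I$. Give each $t$ arbitrary labels $g_t\in\mathbb G$ and $x_t\in\mathbb F_2^\ell$. For every $i\in[\ell]$ there are measurements $\Pi_{s,h}$, indexed by $s\in\mathcal S$ and $h\in\mathbb G$, such that*
$$\mathbb E_s\sum_t\operatorname{tr}\!\big(\sigma_t\,\Pi^{1-x_{t,i}}_{s,\;g_t+L_sx_t}\big)\le\eta\sum_t\operatorname{tr}\sigma_t.$$

*Proof.* Fix $s$ outside $D_i$. Let $E\subseteq\mathbb G$ be the span of all values of $v(s|_{D_{i'}})$, for $i'\ne i$, as $s|_{D_i}$ varies. By (3), $|E|\le n^6$. Writing $v=v(s|_{D_i})$, we have
$$g_t+L_sx_t\equiv g_t+x_{t,i}v\pmod E.$$

For $u\in\mathbb G/E$ and $b\in\{0,1\}$, let $\tau_b(u)$ be the sum of the $\sigma_t$ with $g_t\in u$ and $x_{t,i}=b$. Put $m_b=\sum_u\operatorname{tr}\tau_b(u)$.

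For $h\in u$, let $\Pi^0_{s,h}$ project onto the positive eigenspaces of $\tau_0(u)-\tau_1(u+v)$. The terms whose hash lies in $u$ contribute
$$\tfrac12\big(\operatorname{tr}\tau_0(u)+\operatorname{tr}\tau_1(u+v)-\|\tau_0(u)-\tau_1(u+v)\|_1\big)\le\operatorname{tr}\big(\sqrt{\tau_0(u)}\sqrt{\tau_1(u+v)}\big).$$
This uses the Powers–Størmer (1970) inequality $\|\sqrt\sigma-\sqrt\tau\|_F^2\le\|\sigma-\tau\|_1$ for $\sigma,\tau\succeq0$.

Sum over $u$, average over $v$, and expand in characters of $\mathbb G/E$. By Parseval and the bias bound, the result is at most
$$\frac1{|\mathbb G/E|}\Big\|\sum_u\sqrt{\tau_0(u)}\Big\|_F\Big\|\sum_u\sqrt{\tau_1(u)}\Big\|_F+\eta\sqrt{m_0m_1}.\tag{4}$$

To bound the first term, stack vertically the matrices $\sqrt{\sigma_t}$ that contribute to $\tau_b(u)$. The polar decomposition of this stack gives $\sqrt{\tau_b(u)}=\sum_tC_t\sqrt{\sigma_t}$ with $\|C_t\|\le1$. Therefore
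$$\sum_u\sqrt{\tau_b(u)}=\sum_{t:\,x_{t,i}=b}(C_t\sqrt{\sigma_t})P_t.$$
This is a block row of Frobenius norm at most $\sqrt{m_b}$, times a block column of operator norm at most $\sqrt\kappa$.

Since $\kappa/|\mathbb G/E|\le1/n\le\eta$, expression (4) is at most $2\eta\sqrt{m_0m_1}\le\eta(m_0+m_1)$. Averaging over the rest of $s$ finishes the proof. ∎

### A.2 Balancing the ranges

**Lemma A.2.** *Let $U_t$ be symmetric $r\times r$ matrices with $\sum_t\operatorname{rank}U_t<\kappa r/2$, and let $\xi>0$. There is a matrix $B$ with $\|B\|=1$ and $\sum_tP_t\preceq\kappa I$, where $P_t$ projects onto the eigenspaces of $B^\top U_tB$ with eigenvalues of magnitude at least $\xi$.*

*Proof.* Over $\|B\|\le1$, maximize
$$2\kappa\log|\det B|-\sum_t\log\det\!\big(I+(B^\top U_tB)^2/\xi^2\big).$$
The objective tends to $-\infty$ as $\det B\to0$, so the maximum is attained at an invertible $B$. Put $U_t'=B^\top U_tB$ and $\tilde P_t=U_t'^2(\xi^2I+U_t'^2)^{-1}$.

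For symmetric $X$, the derivative along $B(I+\tau X)$ at $\tau=0$ is
$$\operatorname{tr}\Big(X\Big(2\kappa I-4\sum_t\tilde P_t\Big)\Big).$$

Every direction $X=-ww^\top$ is feasible for small $\tau\ge0$. Hence $\sum_t\tilde P_t\preceq(\kappa/2)I$, and $P_t\preceq2\tilde P_t$ gives the projector bound.

If $\|B\|<1$, then $X=I$ is also feasible. Its derivative is at least $2\kappa r-4\sum_t\operatorname{rank}U_t>0$, a contradiction. ∎

### A.3 Rounding to a clique

**Lemma A.3.** *Let $X^T_x$, for $|T|\le2$ and $x\in\Sigma_T$, be symmetric matrices of a common size, with $\|X^\emptyset\|_1=1$. Write $m_T=\sum_x\|X^T_x\|_1$. Suppose the following hold.*

*(a) For $|T|\le1$ and $j\notin T$,*
$$\sum_x\Big\|X^T_x-\sum_{x'}X^{T+j}_{xx'}\Big\|_1\le\eta.$$

*(b) For each $T\ne\emptyset$ and each of the $|T|\ell$ bit positions $i$ of $x\in\Sigma_T$, some measurement satisfies*
$$\sum_x\operatorname{tr}\big(\Pi^{1-x_i}|X^T_x|\big)\le\eta\,m_T.$$

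*Then $\Gamma$ has a $k$-clique.*

*Proof.* Give a tuple of matrices the sum of their trace norms. A measurement maps $X$ to $(\Pi^0X\Pi^0,\Pi^1X\Pi^1)$. A sequence of measurements $\Pi_1,\Pi_2,\dots$ thus defines a linear map $\mathcal M$ from matrices to tuples indexed by bit strings. It preserves positivity and total trace, and does not increase the norm.

Let $\delta_x\otimes X$ be the tuple with $X$ at position $x$ and zeros elsewhere. For symmetric $X$,
$$\|\mathcal M(X)-\delta_x\otimes X\|_1\le3\sum_i\sqrt{\operatorname{tr}\big(\Pi_i^{1-x_i}|X|\big)\,\|X\|_1}.\tag{5}$$
For a single measurement, write $\Pi=\Pi^{x}$ and $\Pi'=I-\Pi$. The left side is at most
$$\|\Pi'X\|_1+\|\Pi X\Pi'\|_1+\|\Pi'X\Pi'\|_1\le3\|\Pi'X\|_1\le3\big\|\Pi'|X|^{1/2}\big\|_F\big\||X|^{1/2}\big\|_F .$$
The general case follows by telescoping, since later measurements do not increase the norm.

**Step 1: there is little cancellation.** Fix $T$, and let $\mathcal M$ apply its at most $2\ell$ measurements from (b). By (5) and Cauchy–Schwarz, $\mathcal M(\sum_xX^T_x)$ is within $6\ell\sqrt\eta\,m_T$ of the tuple $(X_x^T)_x$, whose norm is $m_T$. By (a), $\sum_xX_x^T$ is within $2\eta$ of $X^\emptyset$. So $m_T\le1+2\eta+6\ell^{-5}m_T$, which gives
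$$m_T\le1+O(\ell^{-5}).$$

**Step 2: absolute values are consistent.** Put $\rho_x^T=|X_x^T|$. Choose orthogonal matrices $J$ and $J_x$ with $JX^\emptyset=\rho^\emptyset$ and $X^T_x=J_x\rho^T_x$. Then
$$\|JX_x^T-\rho_x^T\|_1\le\big\|(JJ_x-I)\sqrt{\rho_x^T}\big\|_F\big\|\sqrt{\rho_x^T}\big\|_F=\sqrt{2\big(\|X_x^T\|_1-\operatorname{tr}JX_x^T\big)\|X_x^T\|_1}.$$
Since $\sum_x\operatorname{tr}JX_x^T\ge1-2\eta$, Step 1 and Cauchy–Schwarz bound the sum over $x$ by $O(\ell^{-5/2})$. Hence the $\rho_x^T$ satisfy (a) with error $O(\ell^{-5/2})$.

**Step 3: measure all the vertices.** Let $\mathcal M_j$ apply the $\ell$ measurements that (b) provides for $\{j\}$. For any $T\ni j$, Step 2 shows that each of these measurements reads its bit from the family $(\rho_x^T)_x$ with total error $O(\ell^{-5/2})$. By (5),
$$\sum_{x\in\Sigma_T}\big\|\mathcal M_j(\rho_x^T)-\delta_{x(j)}\otimes\rho_x^T\big\|_1=O(\ell^{-1/4}),\tag{6}$$
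where $x(j)$ is the vertex assigned to $j$.

Apply $\mathcal M_1,\dots,\mathcal M_k$ in order to $\rho^\emptyset$. The traces of the resulting matrices form a probability distribution on $k$-tuples of vertices.

Fix $j_1<j_2$. Retain the outcomes of these two steps and sum over the others. We claim that after step $j\le j_2$, the retained tuple is within $O(j\ell^{-1/4})$ of $(\rho_x^T)_x$ for $T=\{j_1,j_2\}\cap[j]$, with zeros at positions outside $\Sigma_T$.

Just before step $j$, the current set $T$ has size at most one and omits $j$. Replace each $\rho_x^T$ by $\sum_{x'}\rho_{xx'}^{T+j}$ using Step 2, and apply (6). If the outcome is not retained, sum over $x'$ and use Step 2 again. This adds error $O(\ell^{-1/4})$, which proves the claim by induction.

Steps after $j_2$ preserve traces. So outcomes $j_1$ and $j_2$ are nonadjacent with probability $O(k\ell^{-1/4})$. By a union bound, the outcome is a clique with probability $1-O(k^3\ell^{-1/4})>0$. ∎

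### A.4 Proof of Theorem 2.6, part 2

Suppose the total rank is less than $r^3/(4n^7)=\kappa r/4$. Replace each $U_t$ by its symmetric part. This does not increase the errors and at most doubles the ranks.

Apply Lemma A.2 with $\xi=d^{-3}$. Replace $U_t$ by $B^\top U_tB$, with its eigenvalues of magnitude below $\xi$ set to zero. Now:

- the range projectors sum to at most $\kappa I$;
- equation (1) holds to within $(n+2)\xi$;
- equation (2) holds with right side $B^\top B$, to within $(r^2+1)\xi\le1/2$.

Define the block-diagonal matrices
$$X_x^T=|\mathcal S|^{-k}\bigoplus_{\alpha\in\mathcal S^k}\ \bigoplus_{h\in\mathbb G}\ U\Big(T,\ \alpha|_{[k]\setminus T},\ x;\ h+\sum_{j\in T}L_{\alpha_j}x(j)\Big).$$
Since $\|B^\top B\|=1$, equation (2) gives $\|X^\emptyset\|_1\ge1/2$. By (1), the left side of condition (a) is at most $n\cdot r^2\cdot r\cdot(n+2)\xi\le\eta/2$.

For condition (b), fix $T$, an index $j\in T$, and a bit of $x(j)$. Also fix all seeds other than $\alpha_j$. The matrices
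$$\sigma_{(x,g)}=\big|U(T,\alpha|_{[k]\setminus T},x;g)\big|$$
do not depend on $\alpha_j$. Give $(x,g)$ the labels $g'=g+\sum_{j'\in T\setminus\{j\}}L_{\alpha_{j'}}x(j')$ and $x(j)$. This matrix occurs in $|X_x^T|$ in the summand $h=g'+L_{\alpha_j}x(j)$. The direct sum of the measurements from Lemma A.1 therefore satisfies (b).

Divide all the matrices by $\|X^\emptyset\|_1$. Lemma A.3 now gives a $k$-clique, a contradiction. ∎

## B Proof of the Main Theorem

### B.1 The dataset

For each block $\omega$, reserve $3r$ distinct standard basis vectors of $\mathbb R^d$:

- *value* vectors $\mathbf a_{\omega,i}$ and $\mathbf b_{\omega,i}$, for $i\in[r]$;
- *key* vectors $\mathbf c_{\omega,g_1}$, for $g_1\in\mathbb F_2^{A\ell}$.

This is possible because $3Cr\le d$. For $t=(\omega,(g_1,g_2))$, abbreviate
$$\mathbf a_{t,i}=\mathbf a_{\omega,i},\qquad \mathbf b_{t,i}=\mathbf b_{\omega,i},\qquad \mathbf c_t=\mathbf c_{\omega,g_1},\qquad \mathbf c'_t=\mathbf c_{\omega,g_2}.$$

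A *test* is a triple $(M,z,y)$ with entries in $\{-1,0,1\}$. Here $M$ is supported on value rows and key columns, and $z$ is supported on key coordinates. A test gives two examples $(Z^\pm,\pm y)$. The columns of $Z^\pm$ are $M\mathbf c\pm\mathbf c$, for all key vectors $\mathbf c$, followed by $z$. Thus
$$Z^\pm Z^{\pm\top}=MM^\top+\sum_{\mathbf c}\mathbf c\mathbf c^\top+zz^\top\pm(M+M^\top).\tag{7}$$
Consequently
$$\pi_W(M,z):=\tfrac12\big(f_W(Z^+)-f_W(Z^-)\big)=F_W(M+M^\top,z)$$
is bilinear in $(M,z)$.

We say $W$ *passes* the test if $\|\pi_W(M,z)-y\|\le d^{-7}$. If it fails, it has error above $d^{-7}$ on at least one of the two examples.

Draw independent uniform matrices $R_t\in\{\pm1\}^{r\times r}$. For every $i\in[r]$, include the following tests.

1. **Separation.** For $\omega\ne\omega'$ and all $g_1,g_2$, the test $(\mathbf a_{\omega,i}\mathbf c_{\omega,g_1}^\top,\ \mathbf c_{\omega',g_2},\ 0)$.
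2. **Consistency.** Write an equation (1) as $\sum_t\lambda_tu_t=0$ with $\lambda_t=\pm1$. It has at most $n+1$ terms, all in distinct blocks. For each such equation, the test $\big(\sum_t\lambda_t\mathbf a_{t,i}\mathbf c_t^\top,\ \sum_t\mathbf c_t',\ 0\big)$.
3. **Normalization.** For each block $\omega$ with $T=\emptyset$, the test $(\mathbf a_{\omega,i}\mathbf 1_\omega^\top,\ \mathbf 1_\omega,\ e_i)$, where $\mathbf 1_\omega=\sum_{g_1}\mathbf c_{\omega,g_1}$.
4. **Tags.** For every $t$, the test $\big((\mathbf b_{t,i}-\sum_{i'}R_t[i,i']\,\mathbf a_{t,i'})\mathbf c_t^\top,\ \mathbf c_t',\ 0\big)$.

There are at most $2(C^2+kC+2C)r^3\le d^3$ examples. Only the tag tests depend on the $R_t$.

**Lemma B.1 (One head suffices).** *If $\Gamma$ has a $k$-clique, one head with entries in $\{-1,0,1\}$ fits every example exactly.*

*Proof.* Take $u$ from Theorem 2.6, and set $Q=\sum_tu_t\mathbf c_t\mathbf c_t'^\top$. Set $V\mathbf a_{\omega,i}=e_i$. Whenever $u_t=1$, set $V\mathbf b_{t,i}=\sum_{i'}R_t[i,i']e_{i'}$. This is well defined because each block contains at most one such $t$. All other columns of $V$ are zero.

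The matrix $V$ vanishes on key vectors, and $Q$ maps into their span. By (7), the head outputs $\pm VMQz$ on $Z^\pm$. For the four kinds of test, $VMQz$ equals, respectively,
$$0,\qquad e_i\sum_t\lambda_tu_t=0,\qquad e_i\sum_gu(\omega;g)=e_i,\qquad u_t\Big(V\mathbf b_{t,i}-\sum_{i'}R_t[i,i']e_{i'}\Big)=0.\qquad∎$$

For arbitrary $W$, let row $i$ of $U_t\in\mathbb R^{r\times r}$ consist of the first $r$ coordinates of $\pi_W(\mathbf a_{t,i}\mathbf c_t^\top,\mathbf c_t')$. Define $Y_t$ in the same way using $\mathbf b_{t,i}$. Both are linear functions of $W$ that do not involve the tags. Writing $[i]$ for row $i$, passing tag test $(t,i)$ implies
$$\|Y_t[i]-R_t[i]\,U_t\|\le d^{-7}.\tag{8}$$

**Lemma B.2 (Many singular values).** *If $\Gamma$ has no $k$-clique and $W$ passes all tests of kinds 1–3, then the $U_t$ together have at least $K:=r^3/(4n^7)$ singular values of size at least $d^{-5}$.*

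*Proof.* By bilinearity, the first $r$ coordinates of $\pi_W$ on a consistency test equal row $i$ of $\sum_t\lambda_tU_t$ plus at most $n(n+1)$ cross terms. Each cross term is bounded by a separation test. A normalization test gives row $i$ of the left side of (2).

So the $U_t$ satisfy each equation to within $\sqrt r\,(n+1)^2d^{-7}\le d^{-6}$. Set all singular values below $d^{-5}$ to zero. Each equation has at most $r^2$ terms, so its error is now at most $d^{-6}+r^2d^{-5}\le d^{-3}$. Apply Theorem 2.6. ∎

### B.2 Counting parameters

We use the sign-pattern bound of Warren (1968) and Pollack and Roy (1993): $m$ polynomials of degree at most $D$ in $p$ real variables take at most $(O(mD))^p$ sign patterns in $\{-,0,+\}^m$.

**Lemma B.3 (Tags cannot be compressed).** *Fix a polynomial parametrization with $p$ parameters. With probability at least $1-d^{O(p)}2^{-rK}$ over the tags, there is no $\theta\in\mathbb R^p$ for which $W(\theta)$ passes all tag tests and the $U_t$ have at least $K$ singular values of size at least $d^{-5}$.*

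*Proof.* The parameters may be unbounded, so we first normalize. With $\xi=d^{-5}$, set
$$E_t=(U_t^\top U_t+\xi^2I)^{-1}U_t^\top,\qquad P_t=U_tE_t,\qquad P_t'=Y_tE_t.$$
Then $\|E_t\|\le1/(2\xi)$ and $0\preceq P_t\preceq I$. Each singular value of $U_t$ that is at least $\xi$ gives an eigenvalue of $P_t$ that is at least $1/2$. If $W(\theta)$ passes the tag tests, then (8) gives
$$\|P_t'[i]-R_t[i]P_t\|\le d^{-2}/2.$$
In that case all entries of $P_t$ and $P_t'$ lie in $[-d,d]$.

The *type* of $\theta$ records how each entry of each $P_t$ and $P_t'$ compares with each point of $d^{-3}\mathbb Z\cap[-d,d]$. After multiplying by $\det(U_t^\top U_t+\xi^2I)>0$, each comparison is the sign of a polynomial in $\theta$ of degree at most $2rd$. There are $d^{O(1)}$ comparisons, and hence $d^{O(p)}$ types. Types do not depend on the tags. Fix a representative of each type, and denote its matrices by $\bar P_t,\bar P_t'$.

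Suppose some $\theta$ has both properties in the lemma. Its normalized entries are within $d^{-3}$ of its representative's. So the $\bar P_t$ together have at least $K$ eigenvalues of size at least $1/3$, and
$$\|\bar P_t'[i]-R_t[i]\bar P_t\|\le1/d\qquad\text{for all }t,i.\tag{9}$$
It remains to show that a fixed representative with this many large eigenvalues satisfies (9) with probability at most $2^{-rK}$.

Let the columns of $\Phi\in\mathbb R^{r\times m_t}$ be an orthonormal eigenbasis for the eigenvalues of $\bar P_t$ that are at least $1/3$. Choose a set $J$ of $m_t$ rows maximizing $|\det\Phi_J|$. By Cramer's rule, $\Phi\Phi_J^{-1}$ has entries in $[-1,1]$. Its columns lie in the span of $\Phi$, have norm at most $\sqrt r$, and restrict to the standard basis on $J$. Thus every row vector $\Delta$ supported on $J$ satisfies
$$\|\Delta\|_\infty\le\sqrt r\,\|\Delta\Phi\|\le3\sqrt r\,\|\Delta\bar P_t\|.$$

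If two choices of $R_t[i]$ satisfy (9) and agree outside $J$, their difference has entries at most $6\sqrt r/d<2$. They are therefore equal. So each row satisfies (9) with probability at most $2^{-m_t}$. The rows are independent, giving probability at most $2^{-r\sum_tm_t}\le2^{-rK}$. A union bound over types finishes the proof. ∎

### B.3 Proofs of Theorem 2.4 and Corollary 3.1

Models with at most $d^{2-\gamma}$ heads, padded with zero heads, form a polynomial parametrization with $p\le2d^{4-\gamma}$. So it suffices to treat general parametrizations.

Choose $A\ge4$ with $\gamma(A+3)\ge20$. Then
$$p=O(d^4/n^{20}),\qquad rK=d^4/(4n^{19}),$$
and the failure probability in Lemma B.3 is $o(1)$.

Given $(\Gamma,k)$, build the dataset in time $d^{O(1)}=n^{O(A)}$.

- If $\Gamma$ has a clique, the uniform distribution on the dataset is one-head, by Lemma B.1.
- If it has none, then with probability $1-o(1)$ every $\theta$ has mean squared error above $d^{-17}$. Indeed, loss at most $d^{-17}$ on at most $d^3$ examples forces every test to pass, contradicting Lemmas B.2 and B.3.

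The constant $A$ does not depend on $k$. A polynomial-time distinguisher would therefore violate Assumption 2.3, which proves Corollary 3.1.

Given a learner as in Theorem 2.4, run it on the uniform distribution with $\epsilon=d^{-17}$. Reject if it exceeds its time or size bound. Otherwise compute its loss exactly, and accept if the loss is at most $\epsilon$. This accepts with probability at least $2/3$ when there is a clique, and with probability $o(1)$ otherwise. Again Assumption 2.3 is violated. ∎

## C Proof of the Sample Bounds

**Part 1.** There are $3^{2d^2}$ ternary heads. By a union bound, with probability at least $2/3$ every one that is consistent with $O(d^2/\epsilon)$ samples has error at most $\epsilon$.

**Part 2.** Solve the regression of Yau et al. exactly on $N$ samples, and factor the solution over the rationals. An interpolating $W$ is correct on every input whose feature vector $ZZ^\top\otimes z\in\mathbb R^{d^3}$ lies in the span of the sample's feature vectors. Among $N+1$ vectors, at most $d^3$ lie outside the span of the others. By exchangeability, the expected error is at most $d^3/(N+1)$. Apply Markov's inequality.

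**Part 3.** Choose $A\ge4$ with $\gamma(A+3)\ge17+11c$, and set $\epsilon=n^{-11}$. The supposed learner uses
$$N=O(d^{3-\gamma}\epsilon^{-c})=O(r^3/n^8)$$
samples. We modify the distribution so that failing even one test of kinds 1–3 causes error above $\epsilon$.

*Bundles.* Group these tests into families of the form $(M_\mu,z_\nu,y_{\mu\nu})_{\mu,\nu}$.

- Separation tests with fixed $(\omega,\omega')$ form a bundle, with $\mu=(i,g_1)$ and $\nu=g_2$.
- Consistency tests with fixed $(T,\beta,x,j)$ form a bundle with the same indices, where $g=(g_1,g_2)$. This holds because each term of (1) is evaluated at $g$ plus a fixed shift.
- Normalization tests with fixed $\omega$ form a bundle, with $\mu=i$ and a single $\nu$.

There are at most $C^2+kC+C\le n^6$ bundles. Within a bundle the $M_\mu$ have disjoint supports, and so do the $z_\nu$. For independent uniform signs $\zeta_\mu,\zeta'_\nu$, the triple
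$$\Big(\sum_\mu\zeta_\mu M_\mu,\ \ \sum_\nu\zeta'_\nu z_\nu,\ \ \sum_{\mu,\nu}\zeta_\mu\zeta'_\nu y_{\mu\nu}\Big)$$
is therefore again a test, which we call *mixed*.

If $W$ fails member $(\mu,\nu)$ of a bundle, it fails the mixed test with probability at least $1/4$. To see this, fix all other signs. The member's residual is a signed average of the four mixed residuals obtained by varying $\zeta_\mu$ and $\zeta_\nu'$, so one of the four is at least as large.

*The distribution.* With probability $1/2$, choose a uniform tag test. Otherwise choose a uniform bundle and a random mixed test from it. Output one of the test's two examples at random. If $\Gamma$ has a clique, this is a one-head distribution, by the proof of Lemma B.1 and bilinearity of $VMQz$.

Failing a test of kinds 1–3 gives error at least $1/(16n^6)>\epsilon$. Failing a fraction $\phi$ of the $Cr^3$ tag tests gives error at least $\phi/4$. So a model with error at most $\epsilon$ satisfies:

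$(*)$ It passes every test of kinds 1–3 and fails at most $2r^3/n^8$ tag tests.

Run the learner within its time and sample bounds, and accept if its output satisfies $(*)$. This takes time $n^{O(A)}$. When there is a clique, we accept with probability at least $2/3$.

*Soundness.* Suppose there is no clique. Condition on the sampled tests and the learner's coins. This fixes $W$ and reveals at most $N$ rows of the tags. All other rows remain independent and uniform.

If $W$ fails a test of kinds 1–3, we reject. Otherwise, by Lemma B.2, at least $K/r$ of the matrices $U_t$ have norm at least $d^{-5}$. Each of them has an entry of magnitude greater than $d^{-7}$, say in row $i'$. Flipping $R_t[i,i']$ changes the residual in (8) by more than $2d^{-7}$. So an unrevealed row $R_t[i]$ passes its test with probability at most $1/2$.

There are at least $K-N\ge r^3/(8n^7)$ such rows, and they are independent. By Hoeffding's inequality, with probability $1-o(1)$ at least a quarter of them fail. That exceeds $2r^3/n^8$, so we reject.

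We have decided $k$-Clique in randomized fixed-parameter time, contradicting Assumption 2.3. ∎
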